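\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Sequence-Form Interior-Point Path to Nash Equilibria\\ with Nearly Tight Length Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sequence-form interior-point methods provide a smooth path to a Nash equilibrium, but their existence theorems do not say how long the path is. We study this question for finite $n$-player games with perfect recall and payoffs in $[0,1]$. The perturbation that makes the path smooth is drawn uniformly from a ball of radius $\eta\le1/(2d)$, where $d$ is the dimension of the realization-plan space. Consider the part of the path on which the ratio of payoff weight to barrier weight is at most $B\ge1$. For the entropy barrier and any interior starting point, its expected length is at most $(d/\eta)^{O(1)}\exp(O(nB^2\ln(nB)))$. The same bound holds for the number of predictor--corrector steps in exact arithmetic. For large $B$ we construct games with $d=O(nB^2)$ and length $\exp(\Omega(nB^2))$, so the exponent is sharp up to its logarithm. In games of fixed rank, the expected length is polynomial in $d$, $B$ and $1/\eta$. This last bound also holds for Hou's first logarithmic-barrier path, with polynomial dependence on the inverse of the smallest starting weight.
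\end{abstract}

\section{Introduction}\label{sec:intro}

Extensive-form games describe interactions in which players move in turn and may be imperfectly informed, and Nash equilibrium is their basic solution concept. A common way to compute an equilibrium is to deform a trivial game into the given one and follow the resulting curve of solutions. The cost of doing so depends on the length and the conditioning of the curve. This paper estimates both for finite $n$-player games with perfect recall.

Path following in games began with Lemke and Howson~\cite{LH}. Later methods include those of Herings and Peeters~\cite{HP} and Govindan and Wilson~\cite{GW}, and the tracing of logit equilibria~\cite{MP,Tur}. Several classical paths can be exponentially long~\cite{SvS}, and their endpoints are PSPACE-complete to compute~\cite{GPS}. On the positive side, Attias et al.~\cite{ADDYZ} analyze a homotopy for randomly perturbed smooth fixed-point problems, with bounds that are exponential in the dimension. Theirs is the closest analysis to ours that we know in the literature. Much better guarantees for approximate equilibria come from enumeration. Lipton, Markakis and Mehta~\cite{LMM} find an $\varepsilon$-Nash equilibrium of an $m\times m$ game in time $m^{O(\varepsilon^{-2}\ln m)}$, which is nearly optimal under complexity assumptions on PPAD~\cite{Rub,Gol}. Kannan and Theobald~\cite{KT} give a polynomial approximation scheme for bimatrix games of fixed rank.

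For extensive-form games, the sequence form~\cite{vS} keeps the number of variables linear in the size of the tree. In this representation, Hou~\cite[Theorem~7]{Hou} shows that, for almost every small perturbation, a logarithmic barrier generates a smooth path from a prescribed interior point to a Nash equilibrium. Related paths lead to normal-form perfect and proper equilibria~\cite{Hperf,Hprop}. Ling, Fang and Kolter~\cite{LFK} connected dilated entropy with logit equilibria of the reduced normal form in zero-sum games, and Hou et al.~\cite{Hqre} built an $n$-player smooth path on this connection. These path theorems establish existence and the nature of the limit points. They bound neither the length of the path nor the number of steps needed to trace it.

We add such bounds for the entropy barrier and for the first barrier of~\cite{Hou}. Let payoffs lie in $[0,1]$, let $d$ be the dimension of the realization-plan space, and draw the perturbation uniformly from a ball of radius $\eta\le1/(2d)$. Let $t$ be the homotopy variable, and consider the part of the path with $(1-t)/t\le B$, where $B\ge1$.
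\begin{itemize}
\item For the entropy barrier, the expected length and step count are at most $(d/\eta)^{O(1)}(nB)^{O(nB^2)}$, for every game and every interior start (Theorems~\ref{thm:upper} and~\ref{thm:steps}). The size of the game does not enter the exponent.
\item The exponent $nB^2$ is necessary (Theorem~\ref{thm:lower}). No complexity assumption is involved.
\item For both barriers, the bound $\eta^{-O(1)}(dB/w)^{O(r+1)}$ holds. Here $r$ is the rank of the game (Definition~\ref{def:rank}), and $w$ is $1$ for the entropy barrier and the smallest starting weight for the logarithmic barrier. The method does not need to know $r$.
\end{itemize}
For $m\times m$ games, a uniform start, $\eta=1/(2d)$ and fixed $\varepsilon\le1/5$, the worst-case expected length of the entropy path up to its first $\varepsilon$-Nash equilibrium therefore lies between $m^{\Omega(\ln m)}$ and $m^{O(\ln m\ln\ln m)}$.

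The upper bounds adapt three known tools: the condition length of Shub and Smale~\cite{SS,Shub}, Yomdin's combination of Taylor approximation with degree bounds~\cite{Yom}, and the comparison of prediction risk with packing numbers of Yang and Barron~\cite{YB}. The lower bounds use repeated folding, as in~\cite{Tel}, and small-bias sets~\cite{NN}. Section~\ref{sec:pre} fixes notation, and Section~\ref{sec:system} derives the equilibrium system. Section~\ref{sec:paths} constructs the paths and bounds their length. Section~\ref{sec:perf} gives step counts and lower bounds, and Section~\ref{sec:concl} concludes. Two technical proofs are in the appendices.

\section{Preliminaries}\label{sec:pre}

Let $\Gamma$ be a finite extensive-form game with perfect recall, $n\ge2$ players and payoffs in $[0,1]$. Chance moves are allowed. After deleting trivial moves and players, we assume that each player has an information set and each information set has at least two actions. Actions at different information sets are distinct, so an action also names the sequence that ends with it. Table~\ref{tab:not} lists the notation. Constants $c,C$ and those hidden in $O(\cdot)$ are positive and absolute unless $\varepsilon$ is declared fixed.

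\begin{table}[ht]
\centering
\caption{Notation for the sequence form}\label{tab:not}
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$A(I)$ & Actions at the information set $I$\\
$M(a)$ & Information sets of the same player whose own sequence is $a$\\
$\mathcal D$ & Actions of all players with $M(a)=\emptyset$\\
$\gamma(a)$, $\gamma(I)$ & Realization weights of $a$ and of the sequence leading to $I$\\
$b(a)=\gamma(a)/\gamma(I)$ & Behavioral probability of $a\in A(I)$\\
$S^i$ & Reduced pure strategies of player $i$\\
$\gamma^0$, $b^0$, $\sigma^0$ & Interior start in realization, behavioral and mixed form\\
$d=\sum_I(|A(I)|-1)$ & Dimension; $n\le d$ and $|\mathcal D|\le2d$\\
\bottomrule
\end{tabular}
\end{table}

A realization plan is nonnegative, gives weight one to the empty sequence, and satisfies $\sum_{a\in A(I)}\gamma(a)=\gamma(I)$. The probability $\sigma^{0i}(s)$ is the product of $b^0(a)$ over the actions of $s$. The \emph{uniform start} makes each $\sigma^{0i}$ uniform on $S^i$. It is obtained by taking $b^0(a)$ proportional to the number of reduced continuation plans after $a$.

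Choose a default action at each information set, and let $x=(x^1,\dots,x^n)\in\R^d$ list the weights of the other actions. The flow equations recover $\gamma$ from $x$. The realization-plan profiles thus form a full-dimensional polytope $X=\prod_iX^i$. We identify $S^i$ with the vertices of $X^i$. These are $0/1$ vectors, and one of them is $0$. Every coordinate vector $e_a$ is a difference of two vertices: follow the sequence $a$ and play defaults elsewhere, and compare this with the strategy that replaces $a$ by its default.

The expected payoff $u^i(x)$ is affine in each $x^j$. Put $G^i(x)=\nabla_{x^i}u^i(x)$ and $G=(G^1,\dots,G^n)$, so that $\ip{G^i(x)}{s}=u^i(s,x^{-i})-u^i(0,x^{-i})$. A point $x\in X$ is an \emph{$\varepsilon$-Nash equilibrium} if $\ip{G^i(x)}{s-x^i}\le\varepsilon$ for all $i$ and $s\in S^i$.

We write $|\cdot|$ for the Euclidean norm, $|\cdot|_1$ for the $\ell_1$ norm, and
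\[
\|v\|=\max_i\max_{s\in S^i}|\ip{v^i}{s}|,\qquad v\in\mathbb C^d .
\]
For matrices, $|\cdot|$ and $\|\cdot\|$ are the induced operator norms. The representation of $e_a$ shows that $|v_a|\le2\|v\|$, and that each entry of $DG$ is zero or a second difference of payoffs. Hence
\begin{equation}\label{eq:norms}
\frac{|v|}{2\sqrt d}\le\|v\|\le\sqrt d\,|v|,\qquad \|G(x)\|\le1,\qquad |DG(x)|\le2d\qquad(x\in X).
\end{equation}
If $x^i=\sum_sp^i(s)s$ for complex weights $p^i$ on $S^i$ that sum to one, then
\begin{equation}\label{eq:multi}
G(x)=\sum_{s^1,\dots,s^n}\Bigl(\prod_ip^i(s^i)\Bigr)G(s^1,\dots,s^n),\qquad\text{so}\qquad\|G(x)\|\le\prod_i|p^i|_1 .
\end{equation}

\begin{definition}\label{def:rank}
The \emph{rank} $r$ of $\Gamma$ is the least codimension of a subspace $U\subseteq\R^d$ such that $v^\top DG(x)v\le0$ for all $v\in U$ and $x\in X$.
\end{definition}

Always $r\le d$. With two players, $v^\top DG\,v$ is the bilinear part of $u^1+u^2$ evaluated at $(v^1,v^2)$. So $r$ is at most the rank of the sum of the two sequence-form payoff matrices, and constant-sum two-player games have $r=0$.

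\section{Artificial Games and the Associated Reduced System}\label{sec:system}

\subsection{Two Barriers}

We use the \emph{entropy barrier} and the \emph{logarithmic barrier}, given respectively by
\[
R(x)=\sum_a\gamma(a)\ln\frac{b(a)}{b^0(a)}
\qquad\text{and}\qquad
R(x)=\sum_{a\in\mathcal D}\bigl(\gamma(a)-\gamma^0(a)\ln\gamma(a)\bigr).
\]
Each is a sum of terms $R^i(x^i)$. Set $w=1$ for the first and $w=\min_{a\in\mathcal D}\gamma^0(a)$ for the second. For $\theta\in\R^d$, let $x(\theta)$ maximize $\ip\theta x-R(x)$ over $X$. The next lemma is known~\cite{LFK,Hqre}. Its proof also shows how to evaluate $x(\theta)$ without listing pure strategies.

\begin{lemma}\label{lem:gibbs}
For the entropy barrier, the maximizer is unique, and $x^i(\theta)$ is the mean of the distribution $P^i_\theta(s)\propto\sigma^{0i}(s)\exp\ip{\theta^i}{s}$ on $S^i$.
\end{lemma}
\begin{proof}
Put $\theta_a=0$ for default actions. Working backwards, define
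\[
\zeta_a=\sum_{I'\in M(a)}\nu_{I'},\qquad e^{\nu_I}=\sum_{a\in A(I)}b^0(a)e^{\theta_a+\zeta_a},\qquad b(a)=b^0(a)e^{\theta_a+\zeta_a-\nu_I}.
\]
The product of $b(a)$ over the actions of $s$ telescopes to $\sigma^{0i}(s)\exp(\ip{\theta^i}s-\Phi^i)$, where $\Phi^i$ is the sum of $\nu_I$ over the player's initial information sets. Thus $b$ induces $P^i_\theta$. If another behavioral strategy induces the distribution $\sigma$ with mean $x^i$, then $R^i(x^i)=\KL(\sigma\,\|\,\sigma^{0i})$. Its objective value is therefore $\Phi^i-\KL(\sigma\,\|\,P^i_\theta)$.
\end{proof}

We write $P_\theta=\prod_iP^i_\theta$ for the product distribution on pure profiles.

\begin{lemma}\label{lem:holo}
For either barrier, $x(\theta)$ is unique and interior, it is the gradient of a convex function, and $x(0)$ is the starting point. There is $K_0=(d/w)^{O(1)}$ such that, around every real $\theta_0$, the map extends holomorphically to $\|\theta-\theta_0\|<1/K_0$ with
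\[
|x(\theta)-x(\theta_0)|_1\le\tfrac12,\qquad\|G(x(\theta))\|\le3 .
\]
For the entropy barrier, the extension and the second inequality hold on $\|\theta-\theta_0\|<1/(4n)$.
\end{lemma}
\begin{proof}
A unique maximizer is the gradient of the convex value function. We check the other claims for each barrier.

\emph{Entropy barrier.} Lemma~\ref{lem:gibbs} gives interiority and the value of $x(0)$. For $|z|\le1/2$ we have $\operatorname{Re}e^z\ge e^{-2|z|}$. So if $\|v\|<1/(4n)$, the weights $P^i_{\theta_0+v}$ are holomorphic in $v$ and have $\ell_1$ norm at most $e^{3/(4n)}$. Now \eqref{eq:multi} bounds $G$. Each coordinate of $x$ has modulus at most $3$ on this ball, and Schwarz's lemma gives the first inequality with $K_0=32d^2$.

\emph{Logarithmic barrier.} Let $y=(\gamma(a))_{a\in\mathcal D}$. By the flow equations, each $\gamma(a)$ is a sum of distinct coordinates of $y$. Thus $x=Ey$ for a $0/1$ matrix $E$ with $|E|\le2d$. The objective is strictly concave in $y$ and tends to $-\infty$ at the boundary, so its maximizer is unique and interior. At $\theta=0$ each summand is maximized by $\gamma^0$.

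Let $y_0$ be the maximizer at $\theta_0$, and write $y=y_0(1+h)$ coordinatewise. The flow equations confine $h$ to a linear space. Let $\Pi$ be the orthogonal projection onto it for the norm $|h|_0^2=\sum_a\gamma^0(a)|h_a|^2$. Subtracting the optimality conditions at $\theta_0$ from those at $\theta_0+v$ gives
\[
h=\Pi\Bigl[\frac{y_0\,E^\top v}{\gamma^0}+\frac{h^2}{1+h}\Bigr].
\]
On the complex ball $|h|_0\le\sqrt w/(8d^2)$, all coordinates have modulus at most $1/(8d^2)$, and the right side is $\frac12$-Lipschitz in $h$. It maps this ball into itself when $|v|\le w/(32d^3)$. Its fixed point is a uniform limit of holomorphic iterates, and for real $v$ it is real and gives the maximizer. It satisfies $|x(\theta_0+v)-x(\theta_0)|_1\le d\cdot2d/(8d^2)\le\frac12$. Writing each $e_a$ as a difference of vertices and using \eqref{eq:multi}, we obtain $\|G\|\le e$.
\end{proof}

\subsection{The Equilibrium System}

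Fix $\alpha\in\R^d$. In the artificial game at $t\in(0,1]$, player $i$ maximizes
\[
(1-t)u^i(x)-tR^i(x^i)+t(1-t)\ip{\alpha^i}{x^i}
\]
over $X^i$. With the logarithmic barrier, this is the perturbed game behind \cite[Theorem~7]{Hou}: the perturbation there is linear in $\gamma$, and hence affine in $x$. Put
\[
\beta=\frac{1-t}t,\qquad\rho(\beta)=\frac\beta{1+\beta},\qquad H_\beta(\theta)=\theta-\beta G(x(\theta)).
\]
Dividing the objective by $t$ shows that the equilibria correspond one-to-one, through $x=x(\theta)$, to the solutions of
\begin{equation}\label{eq:sys}
\Psi(\theta,\beta):=H_\beta(\theta)-\rho(\beta)\alpha=0 .
\end{equation}
Let $\Sigma=Dx(\theta)$, so that $DH_\beta=I-\beta\,DG\,\Sigma$. By Lemma~\ref{lem:holo} and Cauchy's estimates, $\Sigma$ is symmetric and positive semidefinite with $|\Sigma|\le(d/w)^{O(1)}$. For the same reason, given $B\ge1$ there is $L=(dB/w)^{O(1)}$, with $L\ge1$, such that for all $|\alpha|\le1$,
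\begin{equation}\label{eq:L}
|D\Psi|\le L\quad\text{and}\quad D\Psi\text{ is $L$-Lipschitz on }\R^d\times[-\tfrac12,B+1].
\end{equation}

\section{Interior-Point Differentiable Paths}\label{sec:paths}

\subsection{Existence and Convergence}

Existence of the path is a transversality argument, as in~\cite{Hou,Hqre}. We also record an accuracy estimate and the convergence of the whole path. Set $\ell=\max_i\max_{s\in S^i}\ln(1/\sigma^{0i}(s))$ for the entropy barrier and $\ell=4d$ for the logarithmic barrier.

\begin{theorem}\label{thm:path}
Fix either barrier and any interior start. For almost every $\alpha$ with $|\alpha|\le1/(2d)$, the Jacobian $D\Psi$ has rank $d$ at all solutions of \eqref{eq:sys} with $\beta\ge0$. The component $\mathcal P_\alpha$ of this solution set that contains $(0,0)$ is an analytic half-line along which $\beta\to\infty$. At each of its points with $\beta>0$, $x(\theta)$ is an $(\ell+1)/\beta$-Nash equilibrium. Along $\mathcal P_\alpha$, $x(\theta)$ converges to a Nash equilibrium.
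\end{theorem}
\begin{proof}
For $\beta>0$, apply Sard's theorem to $H_\beta(\theta)/\rho(\beta)$. Where this map takes the value $\alpha$, its Jacobian is $D\Psi/\rho$. At $\beta=0$, the only solution is $\theta=0$, and $D_\theta\Psi=I$. The solution set is therefore a closed analytic curve with exactly one boundary point, and $\mathcal P_\alpha$ is a half-line. Since $\|\theta\|\le\beta+1$ on it, $\beta\to\infty$.

Note that $\|\alpha\|\le\frac12$. For the entropy barrier, optimality gives
\[
\beta\ip{G^i}{s-x^i}\le R^i(s)-R^i(x^i)+2\|\alpha\|\le\ell+1 .
\]
For the logarithmic barrier, let $s(a)\in\{0,1\}$ be the realization plan of $s$. The first-order condition gives, with sums over player $i$'s actions in $\mathcal D$,
\[
\beta\ip{G^i}{s-x^i}\le1+\sum_a\Bigl(1-\frac{\gamma^0(a)}{\gamma(a)}\Bigr)(s(a)-\gamma(a))\le1+\sum_a(s(a)+\gamma^0(a))\le\ell+1 .
\]
So every accumulation point is a Nash equilibrium.

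The real exponential field is o-minimal~\cite{Wil}. In such a structure, components of definable sets are definable, and the frontier of a nonempty definable set has smaller dimension than the set~\cite{vdD}. The image of $\mathcal P_\alpha$ in the coordinates $(x,t)$ therefore has a finite frontier. Its accumulation set at $t=0$ is nonempty and connected, so it is a single point.
\end{proof}

\subsection{The Expected Length}

Let $\sigma_1\ge\sigma_2\ge\cdots$ denote singular values, and put $\mu=1/\sigma_d(D\Psi)$. With $ds$ the Euclidean arc length in $(\theta,\beta)$, the \emph{condition length} is
\[
\mathcal L(B)=\int_{\mathcal P_\alpha\cap\{\beta\le B\}}\mu\,ds .
\]
By \eqref{eq:L}, the ordinary length of this part of the path is at most $L\,\mathcal L(B)$.

We will cover the approximate solutions of \eqref{eq:sys} by a small number of cells, and show that on each cell the system is well conditioned in all but a few directions. For a $d\times d$ matrix $A$, put $\pi(A)=\sigma_1(A)\cdots\sigma_{d-2}(A)$. Let $V(\delta)$ be the volume of a Euclidean ball of radius $\delta$ in $\R^d$. The first lemma, proved in Appendix~\ref{app:cell}, bounds the contribution of one cell.

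\begin{lemma}\label{lem:cell}
Let $K\ge32$, let $k\ge1$ be an integer, and let $\theta_0\in\R^d$. Suppose that $H$ is holomorphic on $\|\theta-\theta_0\|<1/K$, is real at real points, and satisfies $\|H(\theta)-H(\theta_0)\|\le K$ there. Suppose also that some real matrix $Q$ of rank at most $k$ satisfies $\|Q\|\le K$ and $\|(DH(\theta_0)+Q)^{-1}\|\le K$. Then, for $0<\delta\le1$,
\[
\int_{\{\theta\in\R^d:\ \|\theta-\theta_0\|\le K^{-9},\ |H(\theta)|\le\delta\}}\pi(DH)\,d\theta\le(dK/\delta)^C(2k)^{Ck}\,V(\delta).
\]
\end{lemma}

\begin{lemma}\label{lem:lowrank}
Let $B\ge1$, $0\le\beta\le B$ and $\theta_0,\xi\in\R^d$. Then $H_\beta-\xi$ satisfies the hypotheses of Lemma~\ref{lem:cell} with
\begin{enumerate}
\item[(a)] $K=32nB$ and $k=\lceil nB^2\rceil$, for the entropy barrier;
\item[(b)] $K=(dB/w)^{O(1)}$ and $k=2r+1$, for either barrier.
\end{enumerate}
\end{lemma}
\begin{proof}
In both cases, Lemma~\ref{lem:holo} gives holomorphy and $\|H_\beta(\theta)-H_\beta(\theta_0)\|\le1+4B$. It remains to find $Q$. All derivatives below are taken at $\theta_0$ or $x=x(\theta_0)$. We use the identity
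\begin{equation}\label{eq:inv}
(I-Y\Sigma^{1/2})^{-1}=I+Y(I-\Sigma^{1/2}Y)^{-1}\Sigma^{1/2}.
\end{equation}

(a) Draw $s$ from $P_{\theta_0}$. The matrix $\Sigma$ is block diagonal, and its block $\Sigma_i$ is the covariance of $s^i$, which is positive definite. The coordinates of $\chi^i=\Sigma_i^{-1/2}(s^i-x^i)$ are orthonormal and have mean zero. Write $A_{ij}=\partial G^i/\partial x^j$, so $A_{ii}=0$. Expanding the multi-affine function $u^i$ about $x$ and using independence gives
\[
\E\bigl[u^i(s)\,\chi^i(\chi^j)^\top\bigr]=\Sigma_i^{1/2}A_{ij}\Sigma_j^{1/2}\qquad(j\ne i).
\]
For fixed $i$, the products $\chi^i_a\chi^j_{a'}$ with $j\ne i$ are orthonormal and have mean zero. Since $\operatorname{Var}u^i(s)\le\frac14$, Bessel's inequality shows that $W=\beta\Sigma^{1/2}DG\,\Sigma^{1/2}$ has squared Frobenius norm at most $n\beta^2/4$. Hence at most $n\beta^2$ singular values of $W$ exceed $\frac12$. Let $\Pi$ project onto the corresponding right singular vectors, so that $|W(I-\Pi)|\le\frac12$.

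For fixed $\bar s\in S^i$, the function $\ip{G^i(s)}{\bar s}$ is bounded by one, and its coefficients along $\chi^j$ are $\Sigma_j^{1/2}A_{ij}^\top\bar s$. Bessel's inequality gives the first of the estimates
\[
\|DG\,\Sigma^{1/2}v\|\le|v|,\qquad|\Sigma^{1/2}v|\le\sqrt n\,\|v\| .
\]
The second holds because $|\Sigma^{1/2}v|^2\le\sum_i\E|\ip{v^i}{s^i}|^2$. Take $Q=\beta\,DG\,\Sigma^{1/2}\Pi\Sigma^{1/2}$. Then $\|Q\|\le B\sqrt n$. Applying \eqref{eq:inv} with $Y=\beta\,DG\,\Sigma^{1/2}(I-\Pi)$ yields $\|(DH_\beta+Q)^{-1}\|\le1+2B\sqrt n$.

(b) Let $\Pi$ project onto $U^\perp$, where $U$ attains the rank. The matrix $A=(I-\Pi)DG(I-\Pi)$ has a nonpositive quadratic form, and $Q=\beta(DG-A)\Sigma$ has rank at most $2r$. We have $DH_\beta+Q=I-\beta A\Sigma$. The quadratic form of $I-\beta\Sigma^{1/2}A\Sigma^{1/2}$ is at least $|v|^2$, so its inverse has Euclidean norm at most one. Now apply \eqref{eq:inv} with $Y=\beta A\Sigma^{1/2}$, and use \eqref{eq:norms}.
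\end{proof}

We next count the cells. Define $\Theta(\beta,\xi,\delta)=\{\theta\in\R^d:|H_\beta(\theta)-\xi|\le\delta\}$.

\begin{lemma}\label{lem:cover}
In the two cases of Lemma~\ref{lem:lowrank}, the set $\Theta(\beta,\xi,\delta)$ is covered by closed $\|\cdot\|$-balls with real centers and radius $K^{-9}$, whose number is at most
\begin{enumerate}
\item[(a)] $K^{30nB^2}$, provided that $\delta\le K^{-25}/\sqrt d$;
\item[(b)] $(dB/w)^{O(r)}$, provided that $\delta\le(dB/w)^{-C}$ for a sufficiently large $C$.
\end{enumerate}
\end{lemma}
\begin{proof}
Call a subset of $\Theta$ separated if its points are more than $K^{-9}$ apart in $\|\cdot\|$. A maximal separated set yields a cover, so it suffices to bound the size of separated sets.

(a) The idea is that samples from $P_\theta$ are easy to predict from earlier samples, and so carry little information about $\theta$. Put $m=\lceil K^{24}\rceil$ and $\delta'=K^{-25}$, so $m\delta'\le1$. Each $\theta\in\Theta$ can be written as
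\begin{equation}\label{eq:near}
\theta=\xi+\beta G(x)+e_\theta,\qquad x=x(\theta),\qquad\|e_\theta\|\le\delta'.
\end{equation}
Draw independent pure profiles $s_1,\dots,s_m$ from $P_\theta$. Put $\hat G_0=0$ and $\hat G_j=j^{-1}\sum_{l\le j}G(s_l)$. Predict $s_{j+1}$ by the distribution $q_j=P_{\xi+\beta\hat G_j}$. This rule does not use $\theta$. With $v=\beta(\hat G_j-G(x))-e_\theta$ we have $q_j=P_{\theta+v}$, and so
\[
\KL(P_\theta\,\|\,q_j)=\sum_i\ln\E_{\bar s\sim P^i_\theta}\exp\ip{v^i}{\bar s-x^i}.
\]
For $j=0$ this is at most $2n(B+\delta')$. For $j\ge1$ and fixed $\bar s$, the variables $\ip{G^i(s_l)}{\bar s-x^i}$ are independent payoff differences in $[-1,1]$. Their mean is $\ip{G^i(x)}{\bar s-x^i}$, by \eqref{eq:multi}. Jensen's inequality and Hoeffding's lemma therefore give
\[
\E\,\KL(P_\theta\,\|\,q_j)\le n\Bigl(\frac{B^2}{2j}+2\delta'\Bigr).
\]
Let $q$ be the joint law generated by the predictions. By the chain rule and $K\ge64$,
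\begin{equation}\label{eq:info}
\KL(P_\theta^{\otimes m}\,\|\,q)\le2nB+\tfrac12nB^2(1+\ln m)+2n\le14nB^2\ln K .
\end{equation}
For any prior on finitely many points of $\Theta$, the mutual information between $\theta$ and the sample is at most the average of the left side of \eqref{eq:info}.

Suppose that there is a separated set with $M=\lceil K^{30nB^2}\rceil$ points, and give it the uniform prior. For two of its points, \eqref{eq:multi} and \eqref{eq:near} give $K^{-9}\le B|P_\theta-P_{\theta'}|_1+2\delta'$. Their total variation distance is thus at least $K^{-10}$, and
\[
\sum_s\sqrt{P_\theta(s)P_{\theta'}(s)}\le\sqrt{1-K^{-20}}\le\exp(-K^{-20}/2).
\]
By a union bound, maximum likelihood misidentifies $\theta$ with probability at most $M\exp(-K^4/2)$. This is at most $\frac12$, because $\ln(2M)\le K^3$. Fano's inequality now shows that the mutual information is at least $\frac12\ln M-\ln2>14nB^2\ln K$, contradicting \eqref{eq:info}.

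(b) Let $\Pi$ project onto $U^\perp$. Splitting $v$ along $U$ and $U^\perp$ gives $v^\top DG\,v\le4d|\Pi v||v|$ throughout $X$. Take $\theta,\theta'\in\Theta$ and put $\Delta=x(\theta)-x(\theta')$. Then $\Delta=\bar\Sigma(\theta-\theta')$, where $\bar\Sigma$ is an average of the matrices $\Sigma$. With $K_1=\sup|\Sigma|$, it follows that
\[
|\Delta|^2\le K_1\ip{\theta-\theta'}{\Delta}\le K_1\bigl(4dB|\Pi\Delta|+2\delta\bigr)|\Delta| .
\]
Hence $|\theta-\theta'|\le2dB|\Delta|+2\delta\le(dB/w)^{O(1)}(|\Pi\Delta|+\delta)$. For the stated $\delta$, the points $\Pi x(\theta)$ coming from a separated set are therefore at least $(dB/w)^{-O(1)}$ apart. They lie in an $r$-dimensional ball of radius $\sqrt d$, and comparing volumes bounds their number.
\end{proof}

These lemmas lead to the main result.

\begin{theorem}\label{thm:upper}
Let $\Gamma$ be as in Section~\ref{sec:pre}, with any interior start. Let $\alpha$ be uniform in the Euclidean ball of radius $\eta\in(0,1/(2d)]$. For every $B\ge1$,
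\begin{enumerate}
\item[(a)] $\E\,\mathcal L(B)\le(d/\eta)^C(nB)^{CnB^2}$ for the entropy barrier;
\item[(b)] $\E\,\mathcal L(B)\le\eta^{-C}(dB/w)^{C(r+1)}$ for either barrier.
\end{enumerate}
The same bounds hold for the expected length of $\mathcal P_\alpha\cap\{\beta\le B\}$.
\end{theorem}
\begin{proof}
Choose $\beta_0=(d/w)^{-O(1)}\le1$ with $\beta_0|DG\,\Sigma|\le\frac12$ everywhere. For $\beta\le\beta_0$, the contraction principle shows that the solutions form a graph over $\beta$. On this graph $\mu\le2$ and $|d\theta/d\beta|\le2L$, so it contributes at most $6L$.

For larger $\beta$, define
\[
\mathcal I(\beta,\xi,\delta)=\frac1{V(\delta)}\int_{\Theta(\beta,\xi,\delta)}\pi(DH_\beta)\,d\theta .
\]
Apply the coarea formula to the map $H_\beta(\theta)/\rho(\beta)$, whose level set at $\alpha$ is the solution set of \eqref{eq:sys}. Its normal Jacobian is $\rho^{-d}\sigma_1\cdots\sigma_d(D\Psi)$, and the weight $\mu$ cancels the last factor. The matrix $D\Psi$ is $DH_\beta$ with one column added, so $\sigma_{j+1}(D\Psi)\le\sigma_j(DH_\beta)$. Thus $\sigma_1\cdots\sigma_{d-1}(D\Psi)\le L\,\pi(DH_\beta)$, and
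\begin{equation}\label{eq:coarea}
\E\,\mathcal L(B)\le6L+L\int_{\beta_0}^B\mathcal I(\beta,0,\rho\eta)\,d\beta .
\end{equation}

Let $\delta\le\beta_0\eta/(2d)$, so that $\delta\le\rho\eta/d$ for $\beta\ge\beta_0$. If $|H_\beta(\theta)|\le\rho\eta$, the points $\xi$ with $\theta\in\Theta(\beta,\xi,\delta)$ fill a ball of radius $\delta$ inside $|\xi|\le\rho\eta+\delta$. By Fubini's theorem,
\[
\mathcal I(\beta,0,\rho\eta)\le(1+1/d)^d\sup_\xi\mathcal I(\beta,\xi,\delta)\le3\sup_\xi\mathcal I(\beta,\xi,\delta).
\]
We can take $\delta=\eta\,(dB/w)^{-O(1)}$ small enough for Lemma~\ref{lem:cover} as well. Cover $\Theta(\beta,\xi,\delta)$ as in that lemma, and apply Lemmas~\ref{lem:cell} and~\ref{lem:lowrank} to each ball. In case (a) this gives
\[
\mathcal I(\beta,\xi,\delta)\le K^{30nB^2}(dK/\delta)^C(2k)^{Ck}\le(d/\eta)^{O(1)}(nB)^{O(nB^2)}.
\]
In case (b) we have $k=2r+1\le2d+1$, and the same product with the other covering number is at most $\eta^{-O(1)}(dB/w)^{O(r+1)}$. Substituting in \eqref{eq:coarea} proves both bounds. The extra factor $L$ for ordinary length is absorbed by increasing $C$.
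\end{proof}

\section{Performance Analysis}\label{sec:perf}

\subsection{The Number of Predictor--Corrector Steps}

We use one Euler prediction and one correction per step. Start at $z_0=(0,0)$. At $z_j$, put $A_j=D\Psi(z_j)$, and let $\tau_j$ be the unit vector in $\ker A_j$ with $\det\binom{A_j}{\tau_j^\top}>0$. With $A_j^\dagger$ the pseudoinverse, set
\begin{equation}\label{eq:pc}
h_j=\frac1{20L\mu(z_j)},\qquad z_{j+1}=z_j+h_j\tau_j-A_j^\dagger\,\Psi(z_j+h_j\tau_j).
\end{equation}
Stop when the $\beta$-coordinate of $z_j$ is at least $B+\frac12$. The following theorem is proved in Appendix~\ref{app:pc}.

\begin{theorem}\label{thm:steps}
For $\alpha$ as in Theorem~\ref{thm:path} and $B\ge1$, iteration \eqref{eq:pc} stops after at most $25L\,\mathcal L(B+1)$ steps. From the final point $z_j$, the corrections $z\mapsto z-A_j^\dagger\Psi(z)$ converge to a point of $\mathcal P_\alpha$ with $\beta\ge B$, with error at most $14^{-l}$ after $l$ corrections. In particular, the expected number of steps obeys the bounds of Theorem~\ref{thm:upper}, with a larger $C$.
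\end{theorem}

Steps are counted in exact real arithmetic, and we do not analyze bit complexity. For the entropy barrier, the recursion in Lemma~\ref{lem:gibbs} evaluates $\Psi$ and $D\Psi$ with a number of arithmetic operations, exponentials and logarithms that is polynomial in the size of the tree. For the logarithmic barrier, an evaluation requires solving the concave problem that defines $x(\theta)$.

\begin{corollary}\label{cor:eps}
Let $0<\varepsilon\le1$ and $\eta=1/(2d)$. With the entropy barrier and the uniform start, for which $\ell=\max_i\ln|S^i|$, an $\varepsilon$-Nash equilibrium is reached in an expected number of steps at most
\[
\min\Bigl\{d^C\exp\Bigl(\frac{Cn\ell^2}{\varepsilon^2}\ln\frac{n\ell}\varepsilon\Bigr),\ (d/\varepsilon)^{C(r+1)}\Bigr\}.
\]
With the logarithmic barrier and any interior start, the expected number is at most $(d/(w\varepsilon))^{C(r+1)}$.
\end{corollary}
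\begin{proof}
Take $B=2(\ell+1)/\varepsilon$, and note that $\ell\le4d$ in both cases. By Theorem~\ref{thm:path}, the limit of the final corrections gives an $\varepsilon/2$-Nash equilibrium. Gains from deviations are $(d/w)^{O(1)}$-Lipschitz in $\theta$, so $O(\ln(d/(w\varepsilon)))$ corrections suffice.
\end{proof}

For $m\times m$ games, the first bound is $m^{O(\varepsilon^{-2}\ln m\,\ln(2\varepsilon^{-1}\ln m))}$. It differs from the enumeration bound of~\cite{LMM} only by the last logarithm in the exponent. In trees with many parallel information sets, $\ell$ can be comparable to $d$, and the second bound is then the better one.

\subsection{Games with Long Paths}

The next theorem counts oscillations of $\beta$, so it does not depend on the coordinates used for strategies.

\begin{theorem}\label{thm:lower}
Use the entropy barrier with the uniform start.
\begin{enumerate}
\item[(a)] For every $n\ge2$ and every $B$ above an absolute constant, there is an $n$-player game with $d\le CnB^2$ and the following property. For every $|\alpha|\le1/(2d)$, along every continuous curve of solutions of \eqref{eq:sys} from $\beta=0$ to $\beta=B$, the variable $\beta$ crosses $[0.6B,0.8B]$ at least $2^{cnB^2}$ times.
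\item[(b)] For every sufficiently large $m$, there is an $m\times m$ bimatrix game with the following property. For every $|\alpha|\le1/(2d)$, every continuous curve of solutions from $(0,0)$ to a point at which $x(\theta)$ is a $\frac15$-Nash equilibrium has length at least $m^{c\ln m}$.
\end{enumerate}
All curves here lie in $\beta\ge0$.
\end{theorem}
\begin{proof}
Fix a polynomial $\phi(y)=\sum_{j=0}^J\phi_jy^j$ with $\phi_J>0$ and
\begin{equation}\label{eq:phi}
\begin{gathered}
\phi\ge2.4\text{ on }[2,\infty),\qquad\phi\ge7.4\text{ on }[7,\infty),\qquad\phi\le5.6\text{ on }[0,6],\\
\phi(3)\le2.6,\qquad\phi(4)\ge5.4,\qquad\phi(5)\le2.6 .
\end{gathered}
\end{equation}
To obtain one, interpolate linearly between the values $2.5$ on $[0,3]\cup[5,6]$, $5.5$ at $4$, and $7.5$ on $[7,8]$. Approximate this function within $0.05$ by a polynomial, and add $(y/7)^J$ for large $J$. We build a game whose solutions force $y_{a+1}\approx\phi(y_a)$ along a long chain of variables.

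\emph{The game for (a).} Let $c_0$, and then $c_1$, be small absolute constants. Put $k=\lfloor c_1B^2\rfloor$ and $\kappa=\lfloor n/2\rfloor k$. Split the indices $1,\dots,\kappa$ into consecutive blocks of size $k$. Each block has a sender and a receiver. If $n$ is odd, the remaining player has one binary choice and a constant payoff.

Each sender, observing nothing, chooses $(a,j)$ with $a$ in its block and $j\in\{0,\dots,J,*\}$. Chance then picks one of three equally likely modes, common to all blocks. Each receiver sees one index and nothing else, and chooses a sign $\pm1$. In mode~1 it sees its sender's index $a$. In mode~2 it sees $a+1$, or $a$ if $a$ is last in the block. In mode~3 it sees the first index of its block. Payoffs are $\frac12$ plus the following amounts.
\begin{itemize}
\item In mode~1, a receiver gets $3c_0$ times its sign if $j=*$, and $-3c_0\phi_j$ times its sign otherwise.
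\item In mode~1, a sender with $j\ne*$ gets $3c_0j$ times its receiver's sign.
\item A sender choosing $(a,*)$ with $a<\kappa$ gets $3c_0$ times the sign chosen at index $a+1$. This is paid in mode~2 if $a+1$ is in the same block, and in mode~3 otherwise.
\item A sender choosing $(\kappa,*)$ gets $(\ln7)/B$.
\end{itemize}
For small $c_0$ and large $B$, all payoffs lie in $[\frac14,\frac34]$ and $B\le d\le CnB^2$. Each player moves once, so recall is perfect.

\emph{The equations.} Consider a solution with $0\le\beta\le B$. Let $g_a$ be the mean sign at index $a$, and put $y_a=\exp(\beta c_0g_a)$ and $y_{\kappa+1}=7^{\beta/B}$. By Lemma~\ref{lem:gibbs}, the sender plays $(a,j)$ with probability $\lambda_{aj}y_a^j/Z$ for $j\ne*$, and plays $(a,*)$ with probability $\lambda_{a*}y_{a+1}/Z$. Here $Z$ is the normalizer of the block, and the factors $\lambda$ come from $\alpha$. The receiver's signs are independent under $P_\theta$. With $F_a=\lambda_{a*}y_{a+1}-\sum_j\phi_j\lambda_{aj}y_a^j$, we obtain
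\begin{equation}\label{eq:gadget}
|\ln\lambda_{aj}|\le1/B\quad\text{for all }j,\qquad\bigl|g_a-\tanh(\beta c_0F_a/Z)\bigr|\le1/B .
\end{equation}
In particular, $F_a$ differs from $y_{a+1}-\phi(y_a)$ by at most $(C/B)(y_{a+1}+(1+y_a)^J)$. Also, $(1+y)^J\le C\phi(y)$ for $y\ge2$.

Let $p\in\{2,7\}$, and suppose that $y_{a+1}\le p\le y_a$. For large $B$, \eqref{eq:phi} gives $F_a<0$. Then $g_a\le1/B$ and $y_a\le e^{c_0}<2$, a contradiction. By downward induction from $y_{\kappa+1}$, all $y_a$ are at most $7$, and all are at most $2$ when $\beta\le B/3$. Consequently $Z\le C_1k$ with $C_1$ depending only on $J$, and $|F_a-y_{a+1}+\phi(y_a)|\le0.1$ for large $B$.

Now let $\beta\ge B/3$ and $|F_a|\ge0.1$. For small enough $c_1$,
\[
|\beta c_0F_a/Z|\ge\frac{c_0}{30C_1c_1B}\ge\frac{20}{c_0B}.
\]
For large $B$, \eqref{eq:gadget} shows that $g_a$ has the sign of $F_a$ and $|g_a|\ge9/(c_0B)$. Thus $|\ln y_a|\ge3$. A positive sign contradicts $y_a\le7$, and a negative sign gives $y_a<1$. So for $\beta\ge B/3$,
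\begin{equation}\label{eq:fold}
y_{a+1}\le\phi(y_a)+0.2,\qquad\text{and}\qquad y_{a+1}\ge\phi(y_a)-0.2\ \text{ if }y_a\ge1 .
\end{equation}

\emph{Counting crossings.} Follow the curve until $\beta$ first equals $B$. At the start, $y_1=1$. At the end, $y_{\kappa+1}=7$, and downward induction with \eqref{eq:phi} and \eqref{eq:fold} gives $y_a>6$ for all $a$. So $y_1$ crosses $[3,5]$. Whenever $y_a\in\{3,4,5\}$ we have $\beta>B/3$, and \eqref{eq:fold} applies. It gives $y_{a+1}<3$ when $y_a\in\{3,5\}$, and $y_{a+1}>5$ when $y_a=4$. Each crossing of $[3,5]$ by $y_a$ therefore contains two disjoint crossings by $y_{a+1}$. Hence $7^{\beta/B}$ crosses $[3,5]$ at least $2^\kappa$ times. Since $\log_73<0.6$ and $\log_75>0.8$, this proves (a).

\emph{The game for (b).} Take $n=2$ and $B=\frac14\ln m$, and start from the normal form of the game above. As columns, use a list of $m$ sign vectors in $\{\pm1\}^k$ over which every nonempty product of coordinates has average at most $e^{-3B/2}$ in modulus. By Hoeffding's inequality, a random list fails with probability at most $2^{k+1}\exp(-e^B/2)<1$. As rows, use $\lfloor(m-1)/(k(J+2))\rfloor$ copies of each sender action. The remaining rows number between $1$ and $k(J+2)$. They pay $1$ to the sender and $\frac12$ to the receiver.

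Consider a solution with $\beta\le B$, and add up the probabilities of copies of the same action. The formulas for the sender still hold. Since $m=e^{4B}$, the extra rows add $o(1)$ to $Z$ and have total probability $o(1)$.

Put $v_a=\beta c_0F_a/Z$, so that $|v|_1\le B$. As functions of a sign vector $s$, both $e^{\ip vs}$ and $s_ae^{\ip vs}$ have Fourier coefficients whose moduli sum to $e^{|v|_1}\le e^B$. Their averages over the list are therefore within $e^{-B/2}$ of their averages over the cube. The cube average of the first is at least one, and the ratio of the second to the first is $\tanh v_a$. The perturbation changes each column weight by a factor $1+O(1/m)$. Hence $g_a=\tanh v_a+O(e^{-B/2})$, and \eqref{eq:gadget} holds.

The argument for (a) now gives length at least $2^k\ge m^{c\ln m}$ before $\beta$ reaches $B$. Until then, the sender earns at most $\frac34+o(1)$ and could earn $1$. No point on that part of the curve is a $\frac15$-Nash equilibrium.
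\end{proof}

With $\eta=1/(2d)$, the factor $(d/\eta)^C$ is polynomial in $nB$ for the games in part (a). The exponent in Theorem~\ref{thm:upper}(a) is thus optimal up to the factor $\ln(nB)$. Part (b), together with Theorems~\ref{thm:path} and~\ref{thm:upper}(a) at $B=(\ln m+1)/\varepsilon$, gives the two-sided estimate for bimatrix games stated in the introduction.

\section{Conclusion}\label{sec:concl}

We have strengthened the existence theorem for sequence-form interior-point paths by bounding their expected length and tracing cost up to any finite level $B$. For the entropy barrier, apart from a factor polynomial in $d/\eta$, the worst case lies between $\exp(\Omega(nB^2))$ and $\exp(O(nB^2\ln(nB)))$. In games of fixed rank, both barriers have cost polynomial in $d$, $B$, $1/w$ and $1/\eta$. It remains open whether the logarithm in the upper exponent is needed. A finite-precision analysis and lower bounds for the logarithmic barrier are also left for future work.

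\appendix

\section{Proof of Lemma~\ref{lem:cell}}\label{app:cell}

We change variables so that only $k$ equations are nonlinear, replace those equations by polynomials, and count preimages. Assume $\theta_0=0$ and $k\le d$. Determinants of order zero equal one.

\emph{Change of variables.} Put $T(\theta)=H(\theta)-H(0)+Q\theta$, so $\|T\|\le2K$. For $\|\theta\|<1/(2K)$, Cauchy's estimate and Schwarz's lemma give
\[
\|DT(\theta)\|\le4K^2,\qquad\|DT(\theta)-DT(0)\|\le16K^3\|\theta\| .
\]
On the ball of radius $r_1=1/(32K^4)$ we thus have $\|DT(0)^{-1}DT-I\|\le\frac12$. So $T$ is injective there and $\|(DT)^{-1}\|\le2K$. By the contraction principle, $T$ has a holomorphic inverse from the ball of radius $r_2=r_1/(2K)$ into that ball, and the inverse is real at real points. Since $K\ge32$, $T$ maps the real ball of radius $K^{-9}$ into $Y=\{y\in\R^d:\|y\|\le r_2/4\}$. Write
\[
F(y)=H(T^{-1}(y))=H(0)+y-f(y),\qquad f=Q\,T^{-1},\qquad\|f\|\le1 .
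\]
Use real orthonormal coordinates in which the range of $Q$ lies in the span of the first $k$ basis vectors. The last $d-k$ components of $f$ then vanish.

\emph{Polynomial approximation.} Let $\tilde f$ be the Taylor polynomial of $f$ at $0$ of degree $q\ge1$, and put $\tilde F(y)=H(0)+y-\tilde f(y)$. Cauchy's estimates give $\|f-\tilde f\|\le2^{-q}$ on the complex ball of radius $r_2/2$. Applying them once more and using \eqref{eq:norms}, we find $\Omega=(dK)^{O(1)}\ge1$ such that, on $Y$,
\[
|F-\tilde F|,\ |DF-D\tilde F|\le\Omega2^{-q},\qquad|y|,\ |DF|,\ |D\tilde F|,\ |D(T^{-1})|\le\Omega .
\]
Choose $q=O(k\ln(dK/\delta))$ so large that
\begin{equation}\label{eq:q}
k\,2^{-q}(2\Omega^2d/\delta)^k\le1 .
\end{equation}
In particular, $\Omega2^{-q}\le\delta/d$.

The number $\pi(A)$ is the operator norm of the $(d-2)$th exterior power of $A$. It is therefore submultiplicative, and it is at most the sum of the moduli of the minors of order $d-2$, of which there are at most $d^4$. Also $\pi(DT)\le\Omega^2|\det DT|$. Since $DH=DF\cdot DT$, the integral in the lemma is at most
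\begin{equation}\label{eq:minors}
\Omega^2\sum_{\Delta}\int_{Y'}|\Delta(DF)|\,dy,\qquad Y'=\{y\in Y:|F(y)|\le\delta\},
\end{equation}
where $\Delta$ runs over these minors.

\emph{The approximation error.} Let $\omega_j$ be the volume of the unit ball in $\R^j$, so that $\omega_{j-1}\le j\omega_j$. The last $d-k$ components of $F$ are translates of coordinates. Hence
\[
\operatorname{vol}Y'\le(2\Omega)^k\omega_{d-k}\delta^{d-k}\le(2\Omega d/\delta)^kV(\delta).
\]
The matrices $DF$ and $D\tilde F$ differ only in their first $k$ rows, and their other rows are unit vectors. Replacing one row at a time and using Hadamard's inequality gives $|\Delta(DF)-\Delta(D\tilde F)|\le k\Omega^k2^{-q}$. By \eqref{eq:q}, replacing $DF$ by $D\tilde F$ changes each integral in \eqref{eq:minors} by at most $V(\delta)$.

\emph{Counting preimages.} Fix the two variables whose columns are omitted from $\Delta$. Each lies in $[-\Omega,\Omega]$. Then $\Delta(D\tilde F)$ is the Jacobian determinant of a polynomial map of the other $d-2$ variables. At most $k$ components of this map have degree above one, and none has degree above $q$. By B\'ezout's theorem, each value has at most $q^k$ nonsingular preimages. On $Y'$ the values lie in a ball of radius $\delta(1+1/d)$. The area formula and Fubini's theorem give
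\[
\int_{Y'}|\Delta(D\tilde F)|\,dy\le(2\Omega)^2q^k\,\omega_{d-2}\bigl(\delta(1+1/d)\bigr)^{d-2}\le12\,\Omega^2(d/\delta)^2q^kV(\delta).
\]
Finally, $(\ln z)^k\le k!\,z$ for $z\ge1$, so $q^k\le(2k)^{O(k)}dK/\delta$. Substituting in \eqref{eq:minors} proves the lemma.\qed

\section{Proof of Theorem~\ref{thm:steps}}\label{app:pc}

We show by induction that $A_j$ has rank $d$ and that there are points $p_j$, in order along $\mathcal P_\alpha$, with
\begin{equation}\label{eq:invariant}
|A_j^\dagger\Psi(z_j)|\le h_j/20,\qquad|p_j-z_j|\le h_j/50 .
\end{equation}
This holds for $j=0$ with $p_0=z_0$. Assume it for $j$, and drop the index from $z,A,\tau,h$ and $\mu=\mu(z_j)$. By \eqref{eq:L}, $h\le1/20$. Up to and including the final iterate, the cylinder
\[
\mathcal Z=\{z+s\tau+v:\ |s|\le h,\ v\perp\tau,\ |v|\le h\}
\]
therefore lies in the domain of \eqref{eq:L}. On it, $|D\Psi-A|\le\sqrt2Lh\le1/(14\mu)$. So $\sigma_d(D\Psi)$ lies between $\frac{13}{14\mu}$ and $\frac{15}{14\mu}$ on $\mathcal Z$.

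For $|s|\le h$, define $T_s(v)=v-A^\dagger\Psi(z+s\tau+v)$ on the ball $|v|\le h$ in $\tau^\perp$. This map takes values in $\tau^\perp$ and is $\frac1{14}$-Lipschitz. Taylor's formula gives $|T_s(v)|\le h/20+\mu Lh^2=h/10$. It has a unique fixed point $v(s)$, and the zeros of $\Psi$ in $\mathcal Z$ form the single smooth arc $z+s\tau+v(s)$. This arc contains $p_j$ at a parameter with $|s|\le h/50$.

Orient the solution curve by requiring that appending its tangent to $D\Psi$ gives a positive determinant. At the origin this is the direction of increasing $\beta$, so it is the forward direction of $\mathcal P_\alpha$. Throughout $\mathcal Z$, $D\Psi$ is invertible on $\tau^\perp$, so $\det\binom{D\Psi}{\tau^\top}$ stays positive. The tangent $\tau+v'(s)$ has inner product one with $\tau$. Hence increasing $s$ is the forward direction.

Put $p_{j+1}=z+h\tau+v(h)$. Since $z_{j+1}=z+h\tau+T_h(0)$, the contraction estimate gives
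\[
|p_{j+1}-z_{j+1}|\le h/140,\qquad|A^\dagger\Psi(z_{j+1})|=|T_h(0)-T_h(T_h(0))|\le h/140 .
\]
As $z_{j+1}\in\mathcal Z$, the matrix $A_{j+1}$ has rank $d$, $h_{j+1}\ge\frac{13}{14}h$, and $|A_{j+1}^\dagger A|\le1+\frac1{13}$. Together with $\Psi=AA^\dagger\Psi$, these facts give \eqref{eq:invariant} for $j+1$.

The arc from $p_j$ to $p_{j+1}$ has length at least $\frac{49}{50}h$, and the condition number on it is at least $\frac{14}{15}\mu$. It contributes at least $1/(25L)$ to $\mathcal L(B+1)$. These arcs are consecutive, and $\mathcal L(B+1)$ is finite by compactness and regularity. This proves the bound on the number of steps. At the final iterate, the corrections are the iterates of $T_0$ starting from $0$. They converge at rate $\frac1{14}$ to the point $z+v(0)$ of $\mathcal P_\alpha$, whose $\beta$-coordinate is at least $B+\frac12-\frac h{10}\ge B$.\qed

\end{document}
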